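\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Time-optimal control by averaging]{Affiliated operators and time-optimal control by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 {\it Mathematics Subject Classification.} 46L10, 46L51, 49J27, 81Q93}
\thanks{{\it Key words and phrases:} Time-optimal control, affiliated operators, interaction picture, dynamical Lie algebra}

\begin{abstract}
We give a short proof of the theorem of Giannakis and Hoefer that time-optimal controls exist for the Born approximation of a Schr\"odinger equation whose drift is affiliated with a finite von Neumann algebra and whose controls range over a self-adjoint ball of that algebra. Averaging replaces each control by a single operator, so no compactness of a space of control functions is needed. The proof works in every von Neumann algebra, and a Cayley transform extends it to the full bilinear equation with the same controls. We also show that their identification of the dynamical Lie algebra is false as stated, although one inclusion holds. For a finite algebra on a separable space and a pure-point drift, their rank condition remains sufficient for strong controllability. It is also necessary if the algebra is a ${\rm II}_1$ factor and one of the Hamiltonians is bounded and non-scalar.
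\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{von Neumann algebras and time-optimal control}
A basic question in control theory is whether a target which can be reached at all can be reached in a least amount of time. For a closed quantum system on a Hilbert space $H$, in units where $\hbar=1$, the question concerns the equation
\begin{gather}\label{eqn:bilinear}
 i\frac{d}{dt}\xi(t)=(V_0+V(t))\xi(t),\qquad \xi(0)=\xi_0,
\end{gather}
with a fixed, possibly unbounded drift $V_0$ and an adjustable control $V(t)$. Keeping only the terms of order at most one in the control gives the Born approximation
\begin{gather}\label{eqn:born}
 i\frac{d}{dt}\xi(t)=V_0\xi(t)+V(t)U^t\xi_0,\qquad \xi(0)=\xi_0,\qquad U^t:=e^{-itV_0}.
\end{gather}

Giannakis and Hoefer \cite{gh} study these systems when $H$ is separable and $V_0$ is affiliated with a finite von Neumann algebra $\M$. Their admissible controls are the strongly continuous paths of self-adjoint elements of $\M$ of norm at most $N$. Their existence theorem \cite[Theorem 3.7]{gh} states that any vector reachable under (\ref{eqn:born}) is reached in minimal time by an admissible control. Our main purpose is to give a simpler proof of this theorem.

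The argument in \cite{gh}, the only one we know of, is of Filippov type. It places the controls in the dual of $L^1([0,T],L^1(\M,\tau))$ by the Dunford--Pettis theorem, shows that the endpoint map is weak$^*$ continuous, and takes a weak$^*$ limit point of a minimizing sequence. This leaves the admissibility of the limit unsettled, since strong continuity does not survive weak$^*$ limits.

We observe instead that the state at time $T$ depends on the control only through the mean
\begin{gather*}
 a=\frac1T\int_0^T U^{-t}V(t)U^t\,dt,
\end{gather*}
and that the admissible control $t\mapsto U^taU^{-t}$ has the same mean. The problem is then to minimize $T$ over a compact set of pairs $(T,a)$. The resulting proof (Theorem \ref{thm:main}) takes two paragraphs and rests only on the weak operator compactness of a ball in $\M$. It needs neither a trace nor separability, and the optimal control is strongly continuous by construction. With one more step we obtain the same conclusion for (\ref{eqn:bilinear}) itself (Theorem \ref{thm:bilinear}).

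Controls of the form $U^taU^{-t}$ are not new. They solve the finite-dimensional quantum Zermelo problem under a Hilbert--Schmidt constraint, as shown by Brody and Meier \cite{bm} and by Russell and Stepney \cite{rs}. Brody, Gibbons and Meier \cite{bgm} explained this through the interaction picture, and we use the same change of frame. For existence and non-existence of minimizers of integral costs in tracial von Neumann algebras, see the recent work of Hopper and Tse \cite{ht}.

\subsection{von Neumann algebras and the rank condition}
The second result announced in \cite{gh} concerns self-adjoint operators $V_0,\dots,V_m$ affiliated with a finite von Neumann algebra on a separable space. Let $\mathfrak l$ be the closed Lie algebra generated by the $iV_j$, and let $\mathfrak g$ be the Lie algebra of the strongly closed group generated by the dynamics. In \cite[Theorem 4.13]{gh} it is asserted that $\mathfrak l=\mathfrak g$. From this, \cite[Corollary 4.15]{gh} deduces that, for pure-point $V_0$, strong controllability is equivalent to the rank condition that $\mathfrak l$ contain every skew-adjoint affiliated operator.

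Neither statement can be proved at full strength, because an irrational flow on a two-torus contradicts both (Example \ref{ex:torus}). We prove directly that $\mathfrak l\subseteq\mathfrak g$, and that the rank condition is sufficient for pure-point $V_0$. These parts of the statements in \cite{gh} go back to the work of Ando and Matsuzawa \cite{am} and of Keyl \cite{keyl}. We then recover necessity when $\M$ is a ${\rm II}_1$ factor and $\mathfrak l$ contains a bounded non-scalar operator.

\subsection{Contents}
Section \ref{sec:prelim} lists the standard facts we use. Section \ref{sec:controls} proves the existence theorem and its bilinear extension, and depends only on Subsection \ref{ss:balls}. Section \ref{sec:lie}, which is independent of Section \ref{sec:controls}, treats the dynamical Lie algebra. Section \ref{sec:examples} contains two counterexamples. We do not discuss the approximation scheme or the Koopman-theoretic applications in \cite{gh}.

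\section{Preliminaries}\label{sec:prelim}

Throughout, $\M$ is a von Neumann algebra on $H$ with identity $I$ and unitary group $U(\M)$. For general background we refer to \cite{kr}.

\subsection{Operator algebras and self-adjoint balls}\label{ss:balls}
A closed, densely defined operator is \emph{affiliated} with $\M$ if it commutes with every unitary in $\M'$. If $V_0$ is self-adjoint and affiliated with $\M$, then $U^t=e^{-itV_0}$ is a strongly continuous group in $U(\M)$. By the Borel functional calculus, every element of $U(\M)$ is $e^{-ih}$ for some self-adjoint $h\in\M$ with $\|h\|\le\pi$.

Fix $N>0$, and give
\begin{gather*}
 B:=\{a\in\M:\ a=a^*,\ \|a\|\le N\}
\end{gather*}
the weak operator topology. This set is convex, compact, and invariant under conjugation by $U(\M)$. If $T>0$ and $W:[0,T]\to B$ is strongly continuous, then $\frac1T\int_0^TW(t)\,dt\in B$, since this mean is the strong limit of Riemann sums which are convex combinations of values of $W$.

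\subsection{Traces and convergence in measure}\label{ss:measure}
The following is needed only for the Lie algebraic results. Suppose that $H$ is separable and that $\M$ has a faithful normal tracial state $\tau$. The set $L^0(\M)$ of affiliated operators is a $*$-algebra under the closures of sums and products. It is a metrizable topological $*$-algebra in the \emph{measure topology}, which has the sets
\begin{gather*}
 \mathcal O(\epsilon)=\{x:\ \|xp\|\le\epsilon\text{ for some projection }p\in\M\text{ with }\tau(p^\perp)\le\epsilon\},\qquad\epsilon>0,
\end{gather*}
as a neighborhood base at $0$ (see \cite{nelson}). This topology agrees with the strong resolvent topology used in \cite{gh} (see \cite[Section 3]{am}), and limits and closures in $L^0(\M)$ refer to it. For bounded sequences in $\M$, convergence in measure is the same as strong convergence. With the strong topology, $U(\M)$ is a metrizable topological group.

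Let $\mathfrak u(\M)$ be the real Lie algebra of skew-adjoint elements of $L^0(\M)$. For $x,x_n\in\mathfrak u(\M)$,
\begin{gather}
 s^{-1}(e^{sx}-I)\to x\quad\text{as }s\to0,\label{eqn:derivative}\\
 x_n\to x\quad\Longrightarrow\quad e^{x_n}\to e^x\text{ strongly}.\label{eqn:exp}
\end{gather}
The first holds because the convergence is uniform on each spectral subspace where $x$ is bounded. For the second, the resolvent identity gives $(I-x_n)^{-1}\to(I-x)^{-1}$ in measure, hence strongly, and strong resolvent convergence passes to bounded continuous functions \cite[Theorem VIII.20]{reedsimon}.

\section{Admissible controls and minimal time}\label{sec:controls}

In this section $\M$ and $H$ are arbitrary, $V_0$ is a self-adjoint operator affiliated with $\M$, and $\xi_0\in H$.

\subsection{The existence theorem}
As in \cite{gh}, the state of the system (\ref{eqn:born}) is given by Duhamel's formula
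\begin{gather}\label{eqn:duhamel}
 \xi(T)=U^T\xi_0+c\int_0^TU^{T-t}V(t)U^t\xi_0\,dt.
\end{gather}
Equation (\ref{eqn:born}) corresponds to $c=-i$, while the formula is printed in \cite{gh} with $c=1$. To cover both, we let $c\in\C$ be any fixed constant.

\begin{definition}
An \emph{admissible control} on $[0,T]$ is a strongly continuous map $V:[0,T]\to B$. A vector $\xi\in H$ is \emph{reachable at time} $T\ge0$ if $\xi(T)=\xi$ for some admissible control.
\end{definition}

Such a control is automatically weak$^*$ measurable, so these are the admissible controls of \cite[Definition 3.2]{gh}. The only vector reachable at time $0$ is $\xi_0$. For $a\in B$, the control
\begin{gather*}
 V^a(t):=U^taU^{-t}
\end{gather*}
is admissible on every interval, because $U^t\in U(\M)$ and multiplication is strongly continuous on bounded sets.

\begin{theorem}\label{thm:main}
If $\xi\in H$ is reachable at some time $T_0$, then there is a least time $T^*$ at which it is reachable. It is reached at time $T^*$ by the admissible control $V^a$ for some $a\in B$.
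\end{theorem}

\begin{proof}
The vector $\xi$ is reachable at time $T$ if and only if
\begin{gather}\label{eqn:key}
 U^{-T}\xi-\xi_0=cT\,a\xi_0
\end{gather}
for some $a\in B$. This is clear for $T=0$. If $V$ reaches $\xi$ at time $T>0$, then applying $U^{-T}$ to (\ref{eqn:duhamel}) gives (\ref{eqn:key}) with $a=\frac1T\int_0^TU^{-t}V(t)U^t\,dt\in B$. Conversely, if (\ref{eqn:key}) holds, then inserting $V^a$ in (\ref{eqn:duhamel}) gives $\xi(T)=U^T(\xi_0+cTa\xi_0)=\xi$.

Both sides of (\ref{eqn:key}) are continuous functions of $(T,a)\in[0,T_0]\times B$ when $H$ has its weak topology. The solutions of (\ref{eqn:key}) therefore form a closed subset of this compact space, which is non-empty by hypothesis. The coordinate $T$ attains its minimum on this subset, say at $(T^*,a)$, and $V^a$ is the required control.
\end{proof}

The description of the reachable set in \cite[Proposition 3.5]{gh} is not used above, and its convexity and compactness assertions now follow. Let $\mathcal R^N(T)$ be the set of values of $\xi(T)-U^T\xi_0$ over all admissible controls.

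\begin{corollary}\label{cor:reachable}
For $T\geq 0$ we have $\mathcal R^N(T)=cT\,U^TB\xi_0$. This set is convex and weakly compact.
\end{corollary}

\begin{proof}
The equality restates (\ref{eqn:key}), and $a\mapsto cTU^Ta\xi_0$ is affine and weakly continuous on $B$.
\end{proof}

\begin{remark}
The set of admissible controls is not itself weak$^*$ compact. Even for $\M=\C$, continuous functions bounded by $N$ can converge weak$^*$ to a step function. Since we never take a limit of control functions, this difficulty does not arise.
\end{remark}

\subsection{The bilinear equation}
We now extend Theorem \ref{thm:main} beyond the setting of \cite{gh}. Given an admissible control $V$, put $W(t)=U^{-t}V(t)U^t$. The Dyson series gives the unique strongly differentiable solution of
\begin{gather*}
 u'(t)=-iW(t)u(t),\qquad u(0)=I,
\end{gather*}
and $u(t)\in U(\M)$. The mild solution of (\ref{eqn:bilinear}) is $\xi(t)=U^tu(t)\xi_0$, and in this subsection reachability refers to that solution. For $V=V^a$ we have $u(t)=e^{-ita}$.

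The next lemma takes the place of averaging. It is the known minimality of one-parameter groups in the operator norm, and its proof by passing to the unit sphere is also known (see \cite[Section 2]{miglioli}).

\begin{lemma}\label{lem:log}
For every admissible control on $[0,T]$ there is $a\in B$ with $u(T)=e^{-iTa}$.
\end{lemma}

\begin{proof}
Write $u(T)=e^{-ih}$ with $h=h^*\in\M$ and $\|h\|\le\pi$. It suffices to show $\|h\|\le NT$, so assume $NT<\pi$. For a unit vector $\zeta$, the curve $t\mapsto u(t)\zeta$ lies on the unit sphere and has length at most $NT$. The angle between its endpoints is thus at most $NT$, that is,
\begin{gather*}
 \langle(\cos h)\zeta,\zeta\rangle={\rm Re}\,\langle u(T)\zeta,\zeta\rangle\ge\cos(NT).
\end{gather*}
Hence $\cos h\ge\cos(NT)I$. As $\|h\|\le\pi$, this gives $\|h\|\le NT$.
\end{proof}

The map $a\mapsto e^{-iTa}$ need not be weakly continuous, but the Cayley transform makes the endpoint condition affine in the unknown operator.

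\begin{theorem}\label{thm:bilinear}
If $\xi\in H$ is reachable under (\ref{eqn:bilinear}) by an admissible control, then it is reached in minimal time by $V^a$ for some $a\in B$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:log}, $\xi$ is reachable at time $T$ if and only if
\begin{gather}\label{eqn:key2}
 U^{-T}\xi=e^{-iTa}\xi_0
\end{gather}
for some $a\in B$, in which case $V^a$ reaches it. Let $T^*$ be the infimum of these times.

Suppose $NT^*\ge\pi$. Since $\xi\in U(\M)\xi_0$ and $U^{-T^*}\in U(\M)$, we have $U^{-T^*}\xi=e^{-ih}\xi_0$ for some $h=h^*\in\M$ with $\|h\|\le\pi$. Then $a=h/T^*\in B$ solves (\ref{eqn:key2}) at time $T^*$.

Suppose $NT^*<\pi$, and choose a time $T_0<\pi/N$ at which $\xi$ is reachable. For $0\le T\le T_0$ put $r(T)=N^{-1}\tan(NT/2)$. By the functional calculus, $k=\tan(Ta/2)$ ranges over $r(T)B$ as $a$ ranges over $B$, and $e^{-iTa}=(I+ik)^{-1}(I-ik)$. So (\ref{eqn:key2}) has a solution $a\in B$ if and only if
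\begin{gather*}
 U^{-T}\xi-\xi_0=-i\,r(T)\,b\,(U^{-T}\xi+\xi_0)
\end{gather*}
has a solution $b\in B$. Both sides are weakly continuous in $(T,b)\in[0,T_0]\times B$, because $T\mapsto U^{-T}\xi$ is norm continuous and $B$ is bounded. The solutions form a non-empty compact set, on which $T$ attains its minimum.
\end{proof}

\section{Controllability and the dynamical Lie algebra}\label{sec:lie}

In this section $(\M,\tau)$ is as in Subsection \ref{ss:measure}, and $V_0,\dots,V_m\in L^0(\M)$ are self-adjoint. For $y\in\R^m$ we write $V(y)=V_0+\sum_{j=1}^m y_jV_j$. The following objects are those of \cite[Section 4]{gh}.

\begin{definition}
Let $\mathcal R$ be the strong closure in $U(\M)$ of the semigroup generated by the unitaries $e^{itV(y)}$ with $t>0$ and $y\in\R^m$, and let $\mathcal G$ be the strongly closed group which they generate. Put
\begin{gather*}
 \mathfrak g=\{x\in\mathfrak u(\M):\ e^{tx}\in\mathcal G\text{ for all }t\in\R\},
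\end{gather*}
and let $\mathfrak l$ be the smallest closed real Lie subalgebra of $\mathfrak u(\M)$ containing $iV_0,\dots,iV_m$. The system is \emph{strongly $\M$-controllable} if $\mathcal R=U(\M)$.
\end{definition}

\subsection{Sufficiency of the rank condition}
For groups, the next lemma is due to Ando and Matsuzawa \cite[Theorem 4.6]{am}. We prove it by von Neumann's argument for closed matrix groups \cite{vn}, which avoids product formulas for unbounded operators.

\begin{lemma}\label{lem:cone}
Let $S\subseteq U(\M)$ be a strongly closed semigroup containing $I$. Then
\begin{gather*}
 L(S):=\{x\in\mathfrak u(\M):\ e^{tx}\in S\text{ for all }t\ge0\}
\end{gather*}
is a closed convex cone. If $S$ is a group, then $L(S)$ is a real Lie algebra.
\end{lemma}

\begin{proof}
The set $L(S)$ is closed by (\ref{eqn:exp}). It is stable under non-negative scalars, and under all real scalars if $S$ is a group.

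We claim that $x\in\mathfrak u(\M)$ lies in $L(S)$ whenever $d_n:=n(u_n-I)\to x$ for some $u_n\in S$. On the unit circle, the principal logarithm satisfies $\log z=(z-1)+(z-1)^2f(z)$ with $f$ bounded and Borel. The skew-adjoint operators $x_n=n\log u_n=d_n+d_n^2f(u_n)/n$ therefore converge to $x$. For $t\ge0$, (\ref{eqn:exp}) gives
\begin{gather*}
 u_n^{\lfloor nt\rfloor}=\exp\Big(\frac{\lfloor nt\rfloor}{n}x_n\Big)\to e^{tx}
\end{gather*}
strongly, which proves the claim.

Now let $x,w\in L(S)$. By (\ref{eqn:derivative}),
\begin{gather*}
 n(e^{x/n}e^{w/n}-I)=n(e^{x/n}-I)e^{w/n}+n(e^{w/n}-I)\to x+w,
\end{gather*}
so $x+w\in L(S)$. If $S$ is a group, put $u_n=e^{x/\sqrt n}$ and $v_n=e^{w/\sqrt n}$. Then
\begin{gather*}
 n(u_nv_nu_n^*v_n^*-I)=\big[\sqrt n(u_n-I),\sqrt n(v_n-I)\big]u_n^*v_n^*\to[x,w],
\end{gather*}
so $[x,w]\in L(S)$.
\end{proof}

\begin{theorem}\label{thm:lie}
We have $\mathfrak l\subseteq\mathfrak g$, and $\mathcal G$ is the strongly closed group generated by $\exp\mathfrak l$. If $V_0$ has pure-point spectrum, then $\mathcal R=\mathcal G$, and $\mathfrak l=\mathfrak u(\M)$ implies strong $\M$-controllability.
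\end{theorem}

\begin{proof}
By Lemma \ref{lem:cone}, $\mathfrak g=L(\mathcal G)$ is a closed Lie algebra. It contains every $iV(y)$, hence every $iV_j$, hence $\mathfrak l$. Thus $\exp\mathfrak l\subseteq\mathcal G$, and $\exp\mathfrak l$ contains the generators of $\mathcal G$.

For the second assertion we use recurrence, following \cite[Section 3]{keyl}. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $V_0$. The pigeonhole principle on the $n$-torus gives $t_n\ge n$ with $|e^{it_n\lambda_k}-1|<1/n$ for $k\le n$, so that $e^{it_nV_0}\to I$ strongly. For $t\ge0$ it follows that $e^{-itV_0}=\lim_ne^{i(t_n-t)V_0}\in\mathcal R$. Since $\mathcal R$ is a strongly closed semigroup containing $I$, Lemma \ref{lem:cone} gives
\begin{gather*}
 -iV(y)=iV(-y)+2(-iV_0)\in L(\mathcal R).
\end{gather*}
So $\mathcal R$ contains $e^{itV(y)}$ for all real $t$, and $\mathcal R=\mathcal G$. The last statement follows because $\exp\mathfrak u(\M)=U(\M)$.
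\end{proof}

\subsection{Necessity in factors}
Here we use two further facts. A finite factor is a simple ring \cite[Section 6.8]{kr}. Also, by a theorem of Herstein \cite[Chapter 1]{herstein}, a Lie ideal of a simple ring of characteristic different from $2$ is either central or contains every commutator.

\begin{theorem}\label{thm:factor}
Suppose that $\M$ is a ${\rm II}_1$ factor and that $\mathfrak l$ contains a bounded non-scalar operator. If $\mathcal G=U(\M)$, then $\mathfrak l=\mathfrak u(\M)$.
\end{theorem}

\begin{proof}
Put $\mathfrak b=\mathfrak l\cap\M$. We first show that $e^xbe^{-x}\in\mathfrak b$ for $x\in\mathfrak l$ and $b\in\mathfrak b$. As $\mathfrak l$ is closed, it is enough to show that
\begin{gather*}
 z_n:=e^xbe^{-x}-\sum_{k=0}^n\frac{{\rm ad}_x^k(b)}{k!}\to0,
\end{gather*}
where ${\rm ad}_x=[x,\cdot\,]$. Given $\epsilon>0$, take a spectral projection $p$ of $x$ with $xp$ bounded and $\tau(p^\perp)\le\epsilon/2$. Since $p\,{\rm ad}_x^k(b)\,p={\rm ad}_{xp}^k(pbp)$, we have $\|pz_np\|\to0$. Let $q_n$ be the kernel projection of $p^\perp z_n$. By polar decomposition $\tau(q_n^\perp)\le\tau(p^\perp)$. Hence $e_n=p\wedge q_n$ satisfies $\tau(e_n^\perp)\le\epsilon$ and $z_ne_n=pz_npe_n$. So $z_n\in\mathcal O(\epsilon)$ for large $n$, as required.

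The unitaries $u\in U(\M)$ with $u\mathfrak bu^*=\mathfrak b$ thus form a strongly closed group containing $\exp\mathfrak l$. This group contains $\mathcal G=U(\M)$. Differentiating $e^{tw}be^{-tw}$ in norm at $t=0$ gives $[w,\mathfrak b]\subseteq\mathfrak b$ for every skew-adjoint $w\in\M$. Therefore $\mathfrak b+i\mathfrak b$ is a non-central Lie ideal of $\M$, and it contains every commutator. Its skew-adjoint part $\mathfrak b$ then contains $i(p-q)$ whenever $p=v^*v$ and $q=vv^*$ are equivalent projections.

Finally, let $p\in\M$ be any projection. For each $n$, split $p$ into $n$ orthogonal equivalent projections, and call one of them $p_n$. Then $i(p-np_n)\in\mathfrak b$, and $np_n\to0$ in measure because $\tau(p_n)\le1/n$. Thus $ip\in\mathfrak l$. By the spectral theorem, the real span of the operators $ip$ is dense in $\mathfrak u(\M)$.
\end{proof}

\begin{corollary}
Suppose that $\M$ is a ${\rm II}_1$ factor, that $V_0$ has pure-point spectrum, and that one of $V_0,\dots,V_m$ is bounded and non-scalar. Then the system is strongly $\M$-controllable if and only if $\mathfrak l=\mathfrak u(\M)$.
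\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:lie} and \ref{thm:factor}.
\end{proof}

\section{Examples and further remarks}\label{sec:examples}

\begin{example}[The inclusion $\mathfrak l\subseteq\mathfrak g$ can be strict]\label{ex:torus}
This is the classical irrational winding of a torus; compare \cite[Theorem 4.2]{keyl}. Let $\M\ne\C I$ be as in Section \ref{sec:lie}, choose a projection $p\in\M$ other than $0$ and $I$, and take $m=1$ and
\begin{gather*}
 V_0=V_1=p+\sqrt2\,p^\perp.
\end{gather*}
The line $\R iV_0$ is a Lie algebra, and it is closed because the measure topology is a Hausdorff vector topology. So $\mathfrak l=\R iV_0$. On the other hand $V(y)=(1+y)V_0$, and Kronecker's theorem gives
\begin{gather*}
 \mathcal R=\mathcal G=\{zp+wp^\perp:\ z,w\in\C,\ |z|=|w|=1\}.
\end{gather*}
Hence $ip\in\mathfrak g\setminus\mathfrak l$, and the equality in \cite[Theorem 4.13]{gh} has a counterexample in every such $\M$. The step which fails in its proof is the inclusion $\mathcal G\subseteq\exp\mathfrak l$.

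If $\M$ is the diagonal algebra on $\C^2$, the same system has pure-point drift and is strongly $\M$-controllable, although $\mathfrak l\ne\mathfrak u(\M)$. This contradicts the necessity assertion in \cite[Corollary 4.15]{gh}.
\end{example}

\begin{example}[Reachable sets need not increase]
Take $H=\M=\C$, $V_0=1$, $\xi_0=1$ and $c\ne0$. By Corollary \ref{cor:reachable}, $\mathcal R^N(T)=ce^{-iT}[-NT,NT]$. The segments $\mathcal R^N(\pi/2)$ and $\mathcal R^N(\pi)$ are perpendicular, so the first is not contained in the second. The monotonicity in $T$ stated in \cite[Proposition 3.5]{gh} holds instead for the sets $U^{-T}\mathcal R^N(T)=cTB\xi_0$. The proof of Theorem \ref{thm:main} does not use monotonicity.
\end{example}

\begin{remark}
We do not know whether Theorem \ref{thm:factor} holds without the assumption that $\mathfrak l$ contains a bounded non-scalar operator.
\end{remark}

\end{document}
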